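# Sharp Generalization Rates for Randomized Linear Stopping Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal stopping, a decision maker watches a random system and chooses when to collect a reward. Guan and Mišić (2022) learn randomized linear stopping policies from sample trajectories, and bound their Rademacher complexity when the weights lie in an $L_1$, $L_2$ or $L_\infty$ ball. We determine the worst-case complexity for all three balls up to absolute constants, jointly in the horizon, the number of basis functions, the radius and the sample size. The result requires only that there be at least four basis functions and that a logit of size one be attainable. The same expression is the minimax regret, so sample average approximation is statistically optimal. The upper bounds rest on a Poisson sampling estimator of the stopping probability that is unbiased and no more variable than a coin flip. We also prove the equivalence of randomized and deterministic linear policies without any distributional assumption, and give it an optimal finite-sample form.

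## 1. Introduction

Many decisions in finance and operations come down to choosing the right moment to act, such as when to exercise an option or launch a product. When the state is high-dimensional, these optimal stopping problems are usually solved by fitting a simple policy to a sample of trajectories.

Guan and Mišić (2022) propose to fit *randomized linear policies*. In each of $T$ periods, such a policy stops with a logistic probability whose logit is a weighted sum of $K$ basis functions. The weights are chosen by sample average approximation (SAA). Their main statistical result, Theorem 5 of their paper, bounds the Rademacher complexity of these policies over three norm balls. Each bound is linear in the radius and grows without limit in $T$, and none comes with a lower bound.

It is therefore natural to ask: *how many trajectories does it really take to learn a randomized linear policy?* Our contributions are as follows.

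1. **Sharp complexity.** We find the order of the worst-case Rademacher complexity for each ball. For the $L_2$ and $L_\infty$ balls, the improvement is a factor of order at least $\sqrt T$. For the $L_1$ ball, the complexity grows at most like the square root of the radius, whatever the horizon.
2. **Optimality of SAA.** We show that no method of choosing the weights has a smaller order of worst-case regret.
3. **Equivalence.** We remove the distributional assumption from the equivalence theorem of Guan and Mišić, and the compactness and bounded-basis assumptions from their uniform convergence theorem.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results and Section 5 concludes. All proofs are in the electronic companion.

## 2. Literature Review

Three bodies of work bear on our results.

**Learning to stop.** Egloff (2005) analyzes the regression method of Longstaff and Schwartz (2001). Belomestny (2011) and Bayer et al. (2021) obtain rates for direct policy optimization under entropy and margin conditions. Goel et al. (2017) show that stopping rules of VC dimension $d$ generate a reward class of dimension $O(d\log T)$, which is $O(KT\log T)$ here. Jin et al. (2024) determine the sample complexity of threshold policies up to logarithmic factors. These results do not describe the role of the norm of the weights. The closest work is Guan and Mišić (2022), whose model and notation we adopt.

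**Complexity of composite classes.** Guan and Mišić use the contraction inequality of Maurer (2016). The reward is also Lipschitz in the maximum norm of the logits, so the results of Lei et al. (2019) and Foster and Rakhlin (2019) apply. They save a factor $\sqrt T$ for the $L_2$ and $L_\infty$ balls at the price of logarithmic factors, and remain essentially linear in the radius. Our lower bounds draw on the superlinear VC dimension of unions (Eisenstat and Angluin 2007, Csikós et al. 2019), on shattering by linear functionals (Mendelson and Schechtman 2004), and on Kashin (1977). The added difficulty here is that one weight budget must pay both for fitting the data and for not stopping early.

**Change of measure and sampling.** Bounding the complexity of a randomized rule by relative entropy is the PAC-Bayesian method (Langford and Shawe-Taylor 2002, Kakade et al. 2008), which London and Sandler (2019) apply to policies. Our estimator combines three known devices. They are the representation of the logistic law as a normal scale mixture (Andrews and Mallows 1974), Maurey's sampling of coordinates (Pisier 1981), and the Poisson estimator of an exponential (see Beskos et al. 2006).

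## 3. Problem Definition

### 3.1. Linear policies

An *instance* consists of a random trajectory $Y=(x(1),\dots,x(T))$, a reward function $g(t,x)\in[0,\bar G]$, and basis functions $\Phi=(\phi_1,\dots,\phi_K)$. Never stopping earns zero. Weights $b=(b_1,\dots,b_T)\in\mathbb R^{KT}$ define logits $u_t=b_t\bullet\Phi(x(t))$, where $\bullet$ is the inner product.

The deterministic policy stops at the first $t$ with $u_t>0$. We write $J_D(b)$ for its expected reward. The randomized policy stops in period $t$ with probability $\sigma(u_t)$, where $\sigma(u)=e^u/(1+e^u)$. Given $Y$, its expected reward is

$$f_b(Y)=\sum_{t=1}^T g(t,x(t))\,\sigma(u_t)\prod_{t'<t}(1-\sigma(u_{t'})).$$

We set $J_R(b)=\mathbb E f_b(Y)$.

### 3.2. Learning from trajectories

Given i.i.d. trajectories $Y_1,\dots,Y_\Omega$, SAA maximizes $\hat J_R(b)=\Omega^{-1}\sum_\omega f_b(Y_\omega)$ over a set $\mathcal B$. With independent uniform signs $\epsilon_\omega$, the Rademacher complexities of $\mathcal F=\{f_b:b\in\mathcal B\}$ are

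$$\hat R(\mathcal F)=\frac1\Omega\,\mathbb E_\epsilon\sup_{b\in\mathcal B}\sum_{\omega=1}^\Omega\epsilon_\omega f_b(Y_\omega),\qquad R(\mathcal F)=\mathbb E\hat R(\mathcal F).$$

A *learning rule* maps the sample to a vector $\hat b\in\mathbb R^{KT}$. It may use $g$ and $\Phi$, but not the law of $Y$. Its *regret* is $\sup_{b\in\mathcal B}J_R(b)-\mathbb E J_R(\hat b)$.

Throughout, $[n]=\{1,\dots,n\}$, and $C,c$ are positive absolute constants that may change from line to line.

## 4. Statistical Properties

Section 4.1 treats norm balls, and Section 4.2 treats unrestricted weights.

### 4.1. Rademacher complexity and minimax regret

**Assumption 1.** $\|\Phi(x)\|_\infty\le Q$ for all $x$, and $\mathcal B=\{b:\|b\|_p\le B\}$ with $p\in\{1,2,\infty\}$. Moreover, $\rho:=BQK^{1-1/p}\ge1$.

The number $\rho$ is the largest possible logit. The condition $\rho\ge1$ excludes only classes in which every stopping probability lies between $0.26$ and $0.74$.

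Let $\psi(x,y)=x\log(1+y/x)+y\log(1+x/y)$, and define $H,r,K'\ge1$ as follows.

| $p$ | $H$ | $r$ | $K'$ |
|---|---|---|---|
| $1$ | $\min\{T,\ \rho/\log(e\rho),\ \max\{1,\rho/\sqrt K\}\}$ | $\rho/H$ | $K$ |
| $2$ | $\min\{T,\ \rho^2/\log^2(e\rho)\}$ | $\rho/\sqrt H$ | $\min\{K,r^2\}$ |
| $\infty$ | $\min\{T,\ e^\rho\}$ | $1+\rho-\log H$ | $\min\{K,\rho r\}$ |

Informally, $H$ is the number of periods that a hardest instance uses, and $r$ is the logit budget available for fitting data in each of them. Finally, set

$$D=H\cdot\min\bigl\{K\log(1+H),\ \psi(K',r^2)\bigr\},\qquad \mathcal E=\bar G\min\bigl\{1,\sqrt{D/\Omega}\bigr\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*a) For every instance and every sample, $\hat R(\mathcal F)\le C\mathcal E$. The regret of SAA is at most $C\mathcal E$.*

*b) If $K\ge4$, some instance has $R(\mathcal F)\ge c\,\mathcal E$.*

*c) If $K\ge4$ and $T\ge2$, every learning rule has regret at least $c\,\mathcal E$ on some instance.*

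*The instances in (b) and (c) are finite Markov chains.*

The proof of part (a) (Sections EC.1 and EC.2) replaces each stopping probability by an unbiased estimator with small relative entropy. The estimator may leave $[0,1]$, but its variance is at most that of the stopping decision itself. Errors therefore do not accumulate over the horizon. The proofs of (b) and (c) (Section EC.3) construct order $D$ types of trajectory whose stopping probabilities can all be correlated with random signs.

We make two remarks. First, Theorem 5 of Guan and Mišić (2022) gives bounds of order $(\bar G+1)\sqrt{D_{\rm GM}/\Omega}$. The table compares $D_{\rm GM}$ with simple consequences of the definition of $D$.

| $p$ | $D_{\rm GM}$ | $D$ is at most a constant times |
|---|---|---|
| $1$ | $\rho^2\log(2KT)$ | $\min\{\rho^2\log(2K),\ \rho\sqrt K\}$ |
| $2$ | $T\rho^2$ | $\rho^2$ |
| $\infty$ | $T^2\rho^2$ | $\min\{T,e^\rho\}\,\rho^2$ |

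Second, the sharp rate cannot be recovered by taking the best of the bounds reviewed in Section 2. Three examples show this.

- For $p=1$ and $K=T=\rho$, those bounds give a dimension of order at least $K^2$, whereas $D\asymp K^{3/2}$.
- For $p=2$, fixed $K$, $T\ge\rho^2$ and $\rho\to\infty$, we have $D\asymp K\rho^2\log\log\rho/\log^2\rho$, which is $o(\rho^2)$.
- For $p=\infty$ and every $T\ge e^\rho$, we have $D\asymp e^\rho\log(1+\min\{K,\rho\})$.

### 4.2. Equivalence of deterministic and randomized policies

Theorem 2 of Guan and Mišić (2022) equates the two optimal values over $\mathbb R^{KT}$, provided that the nonconstant basis functions give every hyperplane probability zero. This fails when a basis function has an atom, as an option payoff does. Their convergence results need a compact $\mathcal B$, so they do not cover the setting of that equivalence. The next result removes both restrictions.

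**Theorem 2.** *Suppose that $\phi_1\equiv1$ and $\mathcal B=\mathbb R^{KT}$. The basis functions need not be bounded.*

*a) For every instance, $\sup_bJ_D(b)=\sup_bJ_R(b)$.*

*b) For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_b|\hat J_R(b)-J_R(b)|\le\Delta:=C\bar G\sqrt{\frac{KT\log(1+T)+\log(1/\delta)}{\Omega}}.$$

*On this event, every $\hat b$ satisfies $\sup_bJ_D(b)-J_R(\hat b)\le\sup_b\hat J_R(b)-\hat J_R(\hat b)+2\Delta$.*

*c) If $K\ge5$ and $T\ge2$, every learning rule has regret at least $c\bar G\min\{1,\sqrt{KT\log(1+T)/\Omega}\}$ on some instance.*

The proof is in Section EC.4. Part (a) is a small modification of the original argument, and part (b) uses a standard counting argument. Almost sure uniform convergence over $\mathbb R^{KT}$ follows from (b) and the Borel–Cantelli lemma.

## 5. Conclusion

We have determined the worst-case statistical cost of randomized linear stopping policies over the three standard norm balls, and shown that SAA attains it. We have not optimized the constants, and those in the lower bounds are very small. Two questions remain. One is the exact rate for $K\le3$, where we prove only the upper bound. The other is whether an efficient algorithm can attain these rates.

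---

# Electronic Companion: Proofs

By rescaling, we take $\bar G=1$ and, under Assumption 1, $Q=1$. The function $\psi$ is symmetric, increasing in each argument, concave and homogeneous of degree one. We will use the elementary bounds

$$x\log(1+y/x)\le\psi(x,y)\le x+x\log(1+y/x),\qquad \psi(x,y)\le2\sqrt{xy}.$$

In particular, $\psi(x,y)\le3x\log(1+y/x)$ when $x\le y$.

Fix a sample. Let $\varphi_{\omega t}$ and $u_{\omega t}$ be the basis vector and the logit of trajectory $\omega$ in period $t$, and let $q_\omega(t)=\prod_{t'\le t}(1-\sigma(u_{\omega t'}))$. For an interval $I$ of periods, $f_b^I$ is the part of the sum defining $f_b$ with $t\in I$. For vectors $z(b)\in\mathbb R^\Omega$, put

$$\mathrm{Rad}(z)=\Omega^{-1}\mathbb E_\epsilon\sup_{b\in\mathcal B}\sum_\omega\epsilon_\omega z_\omega(b).$$

This functional is subadditive.

## EC.1. Auxiliary results

For $v\in\mathbb R^K$ and an integer $L\ge\max\{1,\|v\|_1\}$, define

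$$\mathrm{cost}(v,L)=\min\bigl\{\psi(K,L^2),\ L^2\log(e+K\|v\|_2^2/L^2)\bigr\}.$$

The second term is at most $L^2+K\|v\|_2^2$.

**Lemma EC.1.** *There are a probability space $(\Theta,P)$ and a real measurable function $\chi(\theta;u_0,\varphi)$ with the following property. For each such pair $(v,L)$, there is a law $\mu_{v,L}$ on $\Theta$ with $\mathrm{KL}(\mu_{v,L}\|P)\le C\,\mathrm{cost}(v,L)$, under which*

$$\mathbb E\chi=\sigma(u_0+v\bullet\varphi),\qquad \mathbb E\chi^2\le\sigma(u_0+v\bullet\varphi)$$

*for all $u_0\in\mathbb R$ and $\varphi\in[-1,1]^K$.*

*Proof. Step 1: the scale mixture.* Define $S>0$ by $S^2=\sum_{j\ge1}2E_j/j^2$, where the $E_j$ are independent unit exponentials. Then

$$\mathbb Ee^{-y^2S^2/2}=\prod_{j\ge1}(1+y^2/j^2)^{-1}=\frac{\pi y}{\sinh\pi y},$$

which is the characteristic function of the logistic law. Hence $\sigma(u)=\mathbb E\Lambda(u/S)$, where $\Lambda$ is the standard normal distribution function. Also,

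$$\mathbb ES^{-2}=\int_0^\infty\frac{\pi y^2}{\sinh\pi y}\,dy=\frac{7\zeta(3)}{2\pi^2}<\frac12.$$

Fourier inversion of $u\mapsto e^{-u}\Lambda(u/s)$ gives, for $s>0$ and with $z=1+iy$,

$$\Lambda(u/s)=\frac1{2\pi}\int_{\mathbb R}e^{zu+z^2s^2/2}\,\frac{dy}{z}.\tag{1}$$

*Step 2: the estimator.* Put $\tau=S^2/(2L)$. Given $S$, draw independent Poisson counts $N_k^\pm$ with means $v_k^\pm/\tau$, where $v_k^\pm$ are the positive and negative parts of $v_k$. Let $\mu_{v,L}$ be the law of $\theta=(L,S,(N_k^\pm)_k)$. Define

$$\Pi(z)=\prod_{k=1}^K(1+z\tau\varphi_k)^{N_k^+}(1-z\tau\varphi_k)^{N_k^-},\qquad \chi=\frac1{2\pi}\int_{\mathbb R}\Pi(z)\,e^{zu_0+z^2S^2/2}\,\frac{dy}z.$$

The integral converges absolutely, and it is real by conjugate symmetry.

Condition on $S$. The Poisson generating function gives

$$\mathbb E\Pi(z)=e^{zv\bullet\varphi},\qquad \mathbb E[\Pi(z)\Pi(w)]=e^{(z+w)v\bullet\varphi+zw\nu},\tag{2}$$

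where $\nu=\tau\sum_k|v_k|\varphi_k^2\le S^2/2$. Taking $w=\bar z$ shows that the $L^2$ norm of $\Pi(1+iy)$ is $O(e^{y^2S^2/4})$. Fubini's theorem therefore applies to the first two moments of $\chi$. With $u=u_0+v\bullet\varphi$, equations (1) and (2) yield $\mathbb E[\chi\mid S]=\Lambda(u/S)$.

Now let $U$ be normal with mean $u$ and variance $\nu$. The random function $e^{z(U-u_0)-z^2\nu/2}$ also satisfies (2). Substituting it for $\Pi$ thus preserves the first two conditional moments of $\chi$. By (1), the substitution produces $\Lambda(U/\sqrt{S^2-\nu})$, which lies in $[0,1]$. Hence $\mathbb E[\chi^2\mid S]\le\Lambda(u/S)$. Averaging over $S$ proves both moment claims.

*Step 3: relative entropy.* Let $M=L/\tau=2L^2/S^2$ and $m_0=M/(2K)$. The Poisson means sum to at most $M$, and $\mathbb EM\le L^2$.

Under $P$, give the integer $L$ mass $1/(L(L+1))$, and let $S$ be independent with the law above. Given $(L,S)$, draw the $2K$ counts from the equal mixture of two product laws: i.i.d. geometric on $\{0,1,\dots\}$ and i.i.d. Poisson, each with mean $m_0$.

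Given $S$, the divergence from the geometric product is at most the cross entropy, and so at most

$$2K\log(1+m_0)+M\log(1+1/m_0)=\psi(2K,M).$$

Writing $\lambda_j$ for the $2K$ Poisson means, the divergence from the Poisson product is

$$\sum_j\Bigl(\lambda_j\log\frac{\lambda_j}{m_0}-\lambda_j+m_0\Bigr)\le M+M\log\Bigl(1+\frac{\sum_j\lambda_j^2}{m_0M}\Bigr)=M+M\log\Bigl(1+\frac{2K\|v\|_2^2}{L^2}\Bigr).$$

The inequality is Jensen's, applied with weights $\lambda_j/M$ and any remaining mass placed at zero.

We average these bounds over $S$, using the concavity of $\psi$. Selecting $L$ and a mixture component adds $\log(2L(L+1))\le2\log(1+L^2)\le2\,\mathrm{cost}(v,L)$. This proves the lemma. $\square$

**Lemma EC.2.** *Let $\chi_1,\dots,\chi_{t_2}$ be independent, with $\mathbb E\chi_t=\sigma_t$ and $\mathbb E\chi_t^2\le\sigma_t$. For $g_t\in[0,1]$, put*

$$F=\sum_{t=t_1}^{t_2}g_t\chi_t\prod_{t'<t}(1-\chi_{t'}).$$

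*Then $\mathbb EF$ is the same expression with $\sigma_t$ in place of $\chi_t$, and $\mathbb EF^2\le\prod_{t<t_1}(1-\sigma_t)$.*

*Proof.* The variable $F$ is affine in each $\chi_t$. Replacing the $\chi_t$ one at a time by independent Bernoulli variables with the same means therefore preserves $\mathbb EF$ and cannot decrease $\mathbb EF^2$. After these replacements $F\in[0,1]$, and $F=0$ unless $\chi_t=0$ for all $t<t_1$. $\square$

The next lemma is the usual change-of-measure bound, in a form that needs only second moments.

**Lemma EC.3.** *Let the functions $F_1,\dots,F_\Omega$ and the law $P_0$ not depend on $b$. Suppose that for each $b$, a law $\mu_b$ satisfies $\mathrm{KL}(\mu_b\|P_0)\le A$ and $\Omega^{-1}\sum_\omega\mathbb E_{\mu_b}F_\omega^2\le V$. Then $\mathrm{Rad}(\mathbb E_{\mu_b}F)\le\sqrt{2AV/\Omega}$.*

*Proof.* For $\lambda>0$, let $Z=\lambda\sum_\omega\epsilon_\omega F_\omega-\frac{\lambda^2}2\sum_\omega F_\omega^2$. Then $\mathbb E_\epsilon e^Z\le1$. The Donsker–Varadhan inequality gives

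$$\lambda\sup_b\sum_\omega\epsilon_\omega\mathbb E_{\mu_b}F_\omega\le A+\lambda^2\Omega V/2+\log\mathbb E_{P_0}e^Z.$$

By Jensen's inequality, the last term has nonpositive mean over $\epsilon$. Optimizing $\lambda$ finishes the proof. $\square$

We now combine these lemmas. In each period, independently, apply Lemma EC.1 with $u_0=0$, $v=b_t$ and $L_t=\max\{1,\lceil\|b_t\|_1\rceil\}\le2\rho$. For any fixed interval, we obtain

$$\mathrm{Rad}\bigl(f^{[t_1,t_2]}\bigr)\le C\sqrt{\frac{A(t_2)\,\sup_{b,\omega}q_\omega(t_1-1)}{\Omega}},\qquad A(t):=\sup_{b\in\mathcal B}\sum_{t'\le t}\mathrm{cost}(b_{t'},L_{t'}).\tag{3}$$

**Lemma EC.4.** *For any $\mathcal B$, any $\Phi$ and any $h\in[T]$, $\mathrm{Rad}(f^{[1,h]})\le C\sqrt{Kh\log(1+h)/\Omega}$.*

*Proof.* As Guan and Mišić (2022) observe, the randomized policy is an average of the rules "stop when $u_t>\xi_t$", where the $\xi_t$ are independent logistic variables. It therefore suffices to treat deterministic affine rules.

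By Sauer's lemma, these rules produce at most $(en/(K+1))^{(K+1)h}$ vectors of stopping times on $n\ge K+1$ trajectories. If the trajectories are pseudo-shattered, then $x=n/(K+1)$ satisfies $x\le h\log_2(ex)$. Hence the pseudo-dimension is at most $CKh\log(1+h)$.

A $[0,1]$-valued class of pseudo-dimension at most $d$ has empirical Rademacher complexity at most $C\sqrt{d/\Omega}$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.7). The claim follows. $\square$

## EC.2. Proof of Theorem 1(a)

Clearly $\hat R(\mathcal F)\le1$. The regret of SAA is at most $\mathbb E\sup_b(\hat J_R(b)-J_R(b))\le2R(\mathcal F)$, by symmetrization. It remains to prove that $\hat R(\mathcal F)\le C\sqrt{D/\Omega}$. Write $D_0=H\psi(K',r^2)$.

*Step 1: late periods, for $p\in\{1,2\}$.* Let $h_*=\lceil32(\rho/\log(e\rho))^p\rceil$ and $h=\min\{T,h_*\}$. Hölder's inequality gives

$$\sum_t|u_{\omega t}|^p\le\sum_t\|b_t\|_1^p\le\rho^p.$$

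Let $t\ge h_*$. At least half of the first $t$ logits then have absolute value at most $\rho(2/t)^{1/p}\le\frac14\log(e\rho)$. Since $\sigma(u)\ge e^{-|u|}/2$ and $t\ge\sqrt{e\rho}$,

$$q_\omega(t)\le\exp\bigl(-\tfrac t4(e\rho)^{-1/4}\bigr)\le e^{-\sqrt t/4}.$$

Each period has cost at most $C\rho^2\psi(K',1)$, by the first term of the cost if $p=1$ and the second if $p=2$. Also $\psi(K',1)\le2D$ and $\rho\le t^2$. Applying (3) to each single period $t+1>h$ and summing gives

$$\mathrm{Rad}\bigl(f^{[h+1,T]}\bigr)\le C\sqrt{D/\Omega}\,\sum_{t\ge1}t^{5/2}e^{-\sqrt t/8}\le C\sqrt{D/\Omega}.$$

*Step 2: early periods, for $p=2$.* Here $h\le33H$ and $\sum_{t\le h}L_t^2\le2h+2\rho^2\le68\rho^2$. The two terms of the cost give

$$A(h)\le\psi(hK,68\rho^2)\le68H\psi(K,r^2)\qquad\text{and}\qquad A(h)\le69\rho^2\le69H\psi(r^2,r^2).$$

Thus $A(h)\le CD_0$. The better of (3) and Lemma EC.4 bounds $\mathrm{Rad}(f^{[1,h]})$ by $C\sqrt{D/\Omega}$.

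*Step 3: early periods, for $p=1$.* Here $\sum_{t\le h}L_t\le h+\rho\le34\rho$. There are three cases.

(i) Suppose that $\rho\le\sqrt K$, so $H=1$ and $r=\rho$. We have $\psi(K,L^2)\le3L^2\log(e+\sqrt K/L)$, and $L\log(e+\sqrt K/L)$ increases in $L$. Since $L_t\le2\rho$, it follows that $A(h)\le C\rho^2\log(e+\sqrt K/\rho)\le CD_0$.

(ii) Suppose that $\rho>\sqrt K$ and $H=\rho/\sqrt K$, so $r=\sqrt K$. Then $\psi(K,L^2)\le2\sqrt KL$ gives $A(h)\le68KH\le CD_0$.

In these two cases $r^2\le K$. Hence $D_0\le2D$, and (3) suffices.

(iii) Otherwise $H=\min\{T,\rho/\log(e\rho)\}$, $r>\sqrt K$ and $H\le h\le33H$. The bound $\psi(K,L^2)\le K+2K\log(1+L/\sqrt K)$ and Jensen's inequality give

$$A(h)\le hK\bigl(1+2\log(1+34r/\sqrt K)\bigr)\le CD_0.$$

We again take the better of (3) and Lemma EC.4.

*Step 4: $p=\infty$ and $T\le e^{\rho/4}$.* Here $H=T$ and $r\ge3\rho/4$. Since $K\|b_t\|_2^2\le\rho^2$, each period has cost at most $C\min\{\psi(K,\rho^2),\rho^2\}\le C\psi(K',r^2)$. Inequality (3) and Lemma EC.4 finish this case.

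*Step 5: $p=\infty$ and $T>e^{\rho/4}$.* Now $H\ge e^{\rho/4}$ and $r\le2\rho$. Thus $\psi(K',r^2)\le CK\log(1+H)$, and so $D_0\le CD$. The idea is that a trajectory can survive for so long only if the weights are near vertices of the cube, and that the trajectory identifies those vertices.

Let $\bar q(t)=\Omega^{-1}\sum_\omega q_\omega(t)$. For each $b$, the intervals

$$I_j(b)=\{t\in[T]:e^{-j}<\bar q(t-1)\le e^{1-j}\},\qquad j\ge1,$$

partition $[T]$. Fix $j$, and suppose that $I_j(b)=[t_1,t_2]$ is nonempty. Call $\alpha\in[\Omega]$ an *anchor* if $q_\alpha(t_2-1)\ge e^{-j}/2$. Anchors make up at least a fraction $e^{-j}/2$ of the sample. For an anchor $\alpha$,

$$\sum_{t\le t_2}\sigma(u_{\alpha t})\le j+2,\qquad\text{and hence}\qquad t_2\le2(j+2)H,\tag{4}$$

where we used $\sigma(u_{\alpha t})\ge e^{-\rho}/2$ and $t_2\le T$.

Define the vertex $z_{\alpha t}=-B\,\mathrm{sign}(\varphi_{\alpha t})$ coordinatewise, with $\mathrm{sign}(0)=1$. Let $v_t=b_t-z_{\alpha t}$. Considering the two possible signs of $b_{tk}$ shows that $|v_{tk}|\le2(B+b_{tk}\varphi_{\alpha tk})$. Since $B=\rho/K$,

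$$\|v_t\|_1\le2(\rho+u_{\alpha t}),\qquad\|v_t\|_\infty\le2\rho/K.$$

Put $y_t=\max\{0,u_{\alpha t}+\log H\}$, and in this step take $L_t=\lceil2r(1+y_t)\rceil$. Then $L_t\ge\|v_t\|_1$ and $K\|v_t\|_2^2/L_t^2\le2\rho/r$. Therefore

$$\mathrm{cost}(v_t,L_t)\le C(1+y_t)^2\min\{\psi(K,r^2),\ r^2\log(e+2\rho/r)\}\le C(1+y_t)^2\psi(K',r^2).$$

We claim that $(1+y_t)^2\le C(1+H\sigma(u_{\alpha t}))$. This is clear if $y_t=0$. If $y_t>0$ and $u_{\alpha t}\le0$, then $H\sigma(u_{\alpha t})\ge e^{y_t}/2$. If $u_{\alpha t}>0$, then $y_t\le2\rho$ and $H\sigma(u_{\alpha t})\ge e^{\rho/4}/2$. The claim and (4) give

$$\sum_{t\le t_2}\mathrm{cost}(v_t,L_t)\le CjD_0.$$

We apply Lemma EC.3 to the random element $(I,\alpha,\theta_1,\dots,\theta_{t_2})$, with the following choices.

- Under $\mu_b$, the interval is $I_j(b)$ and $\alpha$ is a uniformly chosen anchor. Given $\alpha$, the $\theta_t$ are independent with laws $\mu_{v_t,L_t}$.
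- Under $P_0$, the interval is empty with probability $1/2$ and equals $[t_1,t_2]$ with probability at least $2^{-1-t_1-t_2}$. The index $\alpha$ is uniform on $[\Omega]$, and the $\theta_t$ are i.i.d. with law $P$.
- $F_\omega$ is the variable of Lemma EC.2 for trajectory $\omega$, with $\chi_t=\chi(\theta_t;z_{\alpha t}\bullet\varphi_{\omega t},\varphi_{\omega t})$. If $I$ is empty, nothing else is drawn and $F_\omega=0$.

Neither $P_0$ nor $F_\omega$ depends on $b$, and $\mathbb E_{\mu_b}F_\omega=f_b^{I_j(b)}(Y_\omega)$. The divergence is $\log2$ for an empty interval, and otherwise at most $Ct_2+(j+1)+CjD_0\le CjD_0$. By Lemma EC.2 we may take $V=e^{1-j}$. Summing over $j$,

$$\hat R(\mathcal F)\le C\sum_{j\ge1}\sqrt{je^{-j}D_0/\Omega}\le C\sqrt{D/\Omega}.\qquad\square$$

## EC.3. Proof of Theorem 1(b) and (c)

We begin with a standard Kashin-type fact, and include its proof for completeness.

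**Lemma EC.5.** *For integers $d\ge1$ and $1\le k\le\max\{1,d/1000\}$, there is $W\in\{\pm1\}^{k\times d}$ such that every $z\in\mathbb R^k$ equals $Wx$ for some $x$ with $\|x\|_\infty\le25\sqrt k\,\|z\|_\infty/d$.*

*Proof.* For $k=1$, take a row of ones. Otherwise choose the entries independently and uniformly, and fix a unit vector $y$. By the Paley–Zygmund inequality, each entry of $W^\top y$ exceeds $1/2$ in absolute value with probability at least $3/16$. Hoeffding's inequality then gives $\mathbb P(\|W^\top y\|_1<d/16)\le e^{-d/128}$. A Chernoff bound gives $\mathbb P(\|W^\top y\|_1>2d)\le(2e^{-3/2})^d\le e^{-d/128}$.

The unit sphere has a $1/100$-net of size at most $201^k$, and $2\cdot201^ke^{-d/128}<1$. So some $W$ satisfies $d/16\le\|W^\top y\|_1\le2d$ on the net. On the whole sphere it then satisfies $\|W^\top y\|_1\ge d/16-2d/99\ge d/25$. By duality, $W[-1,1]^d$ contains the Euclidean ball of radius $d/25$. $\square$

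A *design* with $m$ types and $h$ periods assigns to each type, in each period, either a feature vector with entries in $[-1,1]$ or the symbol *idle*. It also assigns weights $w_1,\dots,w_h$ to each sign vector $\epsilon\in\{\pm1\}^m$. Let $s_i^0(\epsilon)$ be the probability that type $i$ stops under these weights when its idle periods are skipped. The design is *good* if $\mathbb E[\epsilon_is_i^0(\epsilon)]\ge0.07$ for every $i$, where $\epsilon$ is uniform.

**Lemma EC.6.** *Let $K\ge4$, $d=\lfloor K/4\rfloor$, $a_0=10^6$ and $a_0\le a\le a'\le\infty$, with $a$ finite. For every $h\ge1$, there is a good design in dimension $3d$ with*

$$\|w_t\|_1\le\frac a{30},\qquad\|w_t\|_\infty\le\frac{a'}{3K},\qquad m\ge ch\min\bigl\{K\log(1+h),\ \psi(\min\{K,aa'\},a^2)\bigr\}.$$

*If $h=1$ and $K>a^2$, no type is idle.*

*Proof.* Note that $d\ge K/7$.

*Case 1: $K\le a^2$.* Let $k=\max\{1,\lfloor d/a_0^2\rfloor\}$, so that $k\ge cK$ and $a_0\sqrt k\le a$. Let $N=2^\ell$ be the largest power of two with $N\le h+1$ and $18000N^3\sqrt k\le a$. The value $N=2$ qualifies, and maximality gives $\ell\ge c\log(1+\min\{h,a^2/K\})$. Take $W$ from Lemma EC.5, with rows $W_\kappa$.

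Form $\lfloor h/(N-1)\rfloor$ disjoint blocks of $N-1$ periods, and use zero weights in any remaining periods. Label the periods of each block by the nonzero patterns $\pi\in\{0,1\}^\ell$. Each block has its own types $(\kappa,j,\beta)\in[k]\times[N]\times[\ell]$. Such a type is active only in the periods of its block with $\pi_\beta=1$. Its feature vector there is

$$\bigl(W_\kappa,\ (j/N)W_\kappa,\ (j/N)^2W_\kappa\bigr).$$

There are $m\ge hk\ell/2$ types, as required.

Within a block, let $\pi(\kappa,j)\in\{0,1\}^\ell$ mark the indices $\beta$ for which type $(\kappa,j,\beta)$ has a positive sign. In the period labelled $\pi$, let $j^*(\kappa)$ be the least $j$ with $\pi(\kappa,j)=\pi$, or $0$ if there is none. We want each active type to have logit

$$2N\bigl(1-2(j-j^*(\kappa))^2\bigr).$$

This is a quadratic in $j/N$ whose coefficients have absolute value at most $8N^3$. Three applications of Lemma EC.5 realize it with $\|w\|_\infty\le200N^3\sqrt k/d\le a/(90d)$. Both norm bounds follow.

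A positive type stops with probability at least $1/2$ whenever $j$ is the first index with its pattern. Conditional on that pattern, this event has probability $(1-1/N)^{j-1}\ge1/e$. A negative type has $j\ne j^*(\kappa)$ whenever it is active, so it stops with probability at most $Ne^{-2N}\le2e^{-4}$. Hence $\mathbb E[\epsilon_is_i^0]\ge1/(4e)-e^{-4}>0.07$.

*Case 2: $K>a^2$.* Put

$$K''=\min\{K,aa'\},\quad k=\lfloor(a/a_0)^2\rfloor,\quad n=1000k,\quad\ell=\lfloor\log_2(2K''/a^2)\rfloor.$$

Then $k,\ell\ge1$ and $n2^\ell\le d$. Take $W\in\{\pm1\}^{k\times n}$ from Lemma EC.5.

Each period has its own types $(\kappa,\beta)\in[k]\times[\ell]$, which are idle in all other periods. Thus $m=hk\ell\ge ch\,\psi(K'',a^2)$. Index the coordinates by $(j,\pi)\in[n]\times\{\pm1\}^\ell$, and give type $(\kappa,\beta)$ the features $W_{\kappa j}\pi_\beta$.

For each $\beta$, solve $Wx_\beta=(\epsilon_{\kappa\beta})_\kappa$ with $\|x_\beta\|_\infty\le25\sqrt k/n$. A cube is the convex hull of its vertices. So for each $j$ we can write

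$$(x_{\beta j})_\beta=\sum_\pi w_{j\pi}\,\pi,\qquad w_{j\pi}\ge0,\qquad\sum_\pi w_{j\pi}=25\sqrt k/n.$$

Each type then has logit equal to its sign, so $\mathbb E[\epsilon_is_i^0]=\sigma(1)-1/2>0.07$. Also $\|w\|_1=25\sqrt k\le a/30$.

Finally, repeat each coordinate $\lfloor d/(n2^\ell)\rfloor$ times, share its weight equally among the copies, and pad with zeros. This preserves the logits and the $L_1$ norm. It gives $\|w\|_\infty\le50\sqrt k\,2^\ell/d\le700a'/(a_0K)\le a'/(3K)$. $\square$

The next lemma implements the idle periods within the weight budget.

**Lemma EC.7.** *Let Assumption 1 hold with $K\ge4$, and put $\gamma=1/25$. There are integers $m\ge cD$ and $1\le h\le\max\{1,T-1\}$, features $\varphi_{it}\in[-1,1]^K$ for $i\in[m]$ and $t\in[h]$, and weights $b(\epsilon)\in\mathcal B$ such that*

$$\mathbb E[\epsilon_is_i(b(\epsilon))]\ge\gamma\quad\text{for all }i\in[m].$$

*Here $s_i(b)$ is the probability that policy $b$ stops type $i$ within $h$ periods.*

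*Proof. Step 1: one-period cases.* Suppose that $\rho\le a_0+3$. Then $D\le C$ for $p\ne1$, and $D\le C\log K$ for $p=1$. Take $h=1$. For $p\ne1$, use one type with all features equal to one, and $b_1=(\epsilon\rho/K)\mathbf 1$. For $p=1$, use $m=\lfloor\log_2K\rfloor$ types and let $2^m$ coordinates list all sign vectors. Put weight $\rho$ on the coordinate that lists $\epsilon$. In both cases the correlation is $\sigma(\rho)-1/2>\gamma$.

From now on $\rho>a_0+3$. If $p=1$ and $\rho^2<K$, apply Lemma EC.6 with $h=1$, $a=\rho$ and $a'=\infty$, and pad with zeros.

*Step 2: parameters in the remaining cases.* Let $C_1=20e^{a_0}$ and $h=\max\{1,\lfloor H/C_1\rfloor\}$, so that $H/(2C_1)\le h\le H$. For $p\in\{1,2\}$, set $a=a'=\rho h^{-1/p}$. For $p=\infty$, set $a'=\rho$ and $a=\rho-\log(20h)$. We claim that

$$a\ge\max\{a_0,r/2\},\qquad aa'\ge K'/2,\qquad a'-a/2\ge\log(20h).\tag{5}$$

For $p=\infty$, we have $a\ge\rho-3$ if $h=1$, and $a\ge r-1+a_0$ if $h\ge2$. This gives (5).

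For $p\in\{1,2\}$, we have $a\ge r$ and $r^2\ge K'$. Moreover $a=\rho$ if $h=1$, while $a\ge\sqrt{C_1}\log(e\rho)$ and $h\le\rho^2$ if $h\ge2$. This again gives (5).

By (5), Lemma EC.6 supplies a good design with $m\ge cD$.

*Step 3: embedding.* Put $B'=a'/K$, and split the $3d$ design coordinates into triples. Replace the features and weights of each triple by four coordinates:

$$(x_1,x_2,x_3)\mapsto\tfrac13(x_1,x_2,x_3,-x_1-x_2-x_3),$$

$$(w_1,w_2,w_3)\mapsto3(w_1,w_2,w_3,0)+\bigl(3\max_j|w_j|-B'\bigr)(1,1,1,1).$$

The other $K-4d$ coordinates get feature $0$ and weight $-B'$. Idle types get the all-ones feature vector. Set $b_t=0$ for $t>h$.

Active logits are unchanged, because each group of four features sums to zero. All weights lie in $[-B',B']$, so $\|b\|_p\le(Kh)^{1/p}B'=B$. An idle logit in period $t$ is at most $-a'+15\|w_t\|_1\le-\log(20h)$, by (5).

Idle periods therefore raise each stopping probability by an amount in $[0,1/20]$. This lowers the correlation only when $\epsilon_i=-1$. The correlation is thus at least $0.07-1/40>\gamma$. $\square$

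*Proof of part (b).* Let the state be $(i,t)$, where the type $i$ is uniform on $[m]$ and constant over time. Up to period $h$, use the features of Lemma EC.7 and reward one. Afterwards, let the features and rewards be zero. Then $f_b=s_i(b)$.

Let $X_i$ be the sum of the Rademacher signs of the sampled trajectories of type $i$. The vector $(X_i)$ has the law of $(\epsilon_i|X_i|)$, where the $\epsilon_i$ are fresh uniform signs. Choosing $b=b(\epsilon)$ gives $R(\mathcal F)\ge\gamma\Omega^{-1}\sum_i\mathbb E|X_i|$.

With $\lambda=\Omega/m$, we have $\mathbb EX_i^2=\lambda$ and $\mathbb EX_i^4\le\lambda+3\lambda^2$. Hölder's inequality yields $\mathbb E|X_i|\ge\lambda/\sqrt{1+3\lambda}$. Therefore

$$R(\mathcal F)\ge\frac{\gamma}{\sqrt{1+3\Omega/m}}\ge c\min\{1,\sqrt{D/\Omega}\}.\qquad\square$$

*Proof of part (c).* We use Assouad's method. Since $T\ge2$, we have $h+1\le T$. Put $\eta=(\gamma/2)\min\{1,\sqrt{m/\Omega}\}$.

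Keep the types and features of part (b), and define one instance for each $\epsilon\in\{\pm1\}^m$. In period $h+1$, the state reveals a label that is Bernoulli with mean $(1-\eta\epsilon_i)/2$. The reward is $1/4$ up to period $h$, equals the label in period $h+1$, and is zero later. The functions $g$ and $\Phi$ do not depend on $\epsilon$.

The features vanish in period $h+1$, so every policy stops there with probability $1/2$. Hence

$$J_R^\epsilon(b)=c_\epsilon+\frac\eta{4m}\sum_{i=1}^m\epsilon_is_i(b),\tag{6}$$

where $c_\epsilon$ does not depend on $b$.

Flipping one sign changes the law of the sample by a relative entropy of $(\Omega/m)\,\eta\log\frac{1+\eta}{1-\eta}\le3\Omega\eta^2/m$. Let $\epsilon$ be uniform. By Pinsker's inequality, every learning rule satisfies

$$\mathbb E[\epsilon_is_i(\hat b)]\le\eta\sqrt{\Omega/m}\le\gamma/2.$$

The feasible policy $b(\epsilon)$ achieves at least $\gamma$. By (6), the regret averaged over $\epsilon$ is at least $\eta\gamma/8$, so some instance has at least this regret. $\square$

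## EC.4. Proof of Theorem 2

*Part (a).* Let $\mathbf e_1$ be the first unit vector of $\mathbb R^K$. For every real $u$, including $u=0$, we have $\sigma(n^2u-n)\to\mathbb I\{u>0\}$ as $n\to\infty$. By bounded convergence, the rewards of the randomized policies with weights $n^2b_t-n\mathbf e_1$ converge to $J_D(b)$. Hence $\sup J_R\ge\sup J_D$.

The reverse inequality is the argument of Guan and Mišić (2022). With independent logistic variables $\xi_t$, we have $J_R(b)=\mathbb E_\xi J_D((b_t-\xi_t\mathbf e_1)_t)\le\sup J_D$.

*Part (b).* Apply symmetrization and McDiarmid's inequality to both $\mathcal F$ and $-\mathcal F$. With probability at least $1-\delta$,

$$\sup_b|\hat J_R(b)-J_R(b)|\le2R(\mathcal F)+\sqrt{\log(2/\delta)/(2\Omega)}.$$

Lemma EC.4 with $h=T$ gives the first claim. The second follows from the first and part (a).

*Part (c).* Apply Lemma EC.7 with $K-1$ features and $p=2$. Take $B$ so large that $D=(K-1)T\log(1+T)$. Use the instances from the proof of Theorem 1(c), with the constant basis function added and the early reward changed to $1/2$.

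A policy now stops in period $h+1$ with a probability that is the same for all types and labels. Its reward is nondecreasing in this probability, which can be made arbitrarily close to one. In the limit, the reward is (6) with $\eta/(2m)$ in place of $\eta/(4m)$ and a different $c_\epsilon$. This expression bounds the learner's reward from above, and the comparison policy approaches it. The same Pinsker argument gives average regret at least $\eta\gamma/4$. $\square$
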